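\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb{E}}

\title{Distributed $O(a^{2})$-Coloring of Graphs of Arboricity $a$\\
with $O(\log^{*}n)$ Vertex-Averaged Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vertex coloring in synchronous message-passing networks, where the
cost of an execution is the average, over all vertices, of the round in which a
vertex terminates. Barenboim and Tzur showed that $n$-vertex graphs of
arboricity $a$ can be colored with $O(ka^{2})$ colors in $O(\log^{(k)}n)$
vertex-averaged time. In their trade-off, reaching time $O(\log^{*}n)$ costs a
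factor of $\log^{*}n$ in the number of colors, even on planar graphs. We remove
this factor. Assuming that the vertices know $n$ and an upper bound $a$ on the
arboricity, we give a deterministic $O(a^{2})$-coloring algorithm with
vertex-averaged complexity $O(\log^{*}n)$ and worst-case complexity $O(\log n)$.
The degrees may be arbitrary. In particular, planar graphs, and all graphs of
bounded arboricity, can be colored with $O(1)$ colors in $O(\log^{*}n)$
vertex-averaged time, which matches the deterministic lower bound known for
rings. Given also an upper bound $\Delta\le n$ on the degrees, we obtain
$O(a\cdot\min\{a,\log^{*}\Delta\})$ colors with vertex-averaged complexity
$O(\log^{2}a+\log^{*}n)$ deterministically, and $O(1)$ with high probability
using randomization. The previous arboricity-dependent algorithm with constant
randomized vertex-averaged complexity uses $O(a\log\log n)$ colors.
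\end{abstract}

\section{Introduction}

\subsection{Computational Model}

The network is an undirected graph $G=(V,E)$ on $n$ vertices, which have distinct
IDs of $O(\log n)$ bits. All vertices start together and proceed in synchronous
rounds. In a round, a vertex may perform any local computation and send a message
of any size to each neighbor. Every vertex knows $n$ and an integer $a$, with
$1\le a\le n$, that bounds the \emph{arboricity} of $G$ from above. That is, $E$
is a union of $a$ forests.

A vertex \emph{terminates} by fixing its output and sending its last messages.
From then on it is silent, and in particular it does not relay messages for
others. If $v$ terminates in round $T_v$, then $\sum_v T_v$ is the \emph{round
sum} of the execution. An algorithm has \emph{vertex-averaged complexity} $T$ if
its round sum is at most $Tn$, for every admissible graph and every assignment of
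IDs. For randomized algorithms we bound the round sum both in expectation and
\emph{with high probability}, meaning with probability at least $1-n^{-c}$ for
any prescribed constant $c\ge1$. Our randomized algorithms never output an
improper coloring.

\subsection{Motivation}

A graph of arboricity $a$ can be colored with $2a$ colors, however large its
degrees are. Finding such a coloring is slow in the worst case. Even on trees,
any constant number of colors requires $\Omega(\log n)$ rounds \cite{Linial,BE}.
However, this lower bound is about a small set of vertices that lie far from all
the leaves. It does not exclude an algorithm in which a typical vertex stops much
earlier. This distinction matters when a processor consumes energy for as long as
it is active, or when one machine simulates many vertices.

Letting vertices stop early has a price. A vertex that stops early has chosen its
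color without knowing the colors of its slow neighbors. A slow vertex of high
degree may have many such neighbors, and together they may use up its palette.
The known remedy is to give slower vertices fresh palettes, and it makes the
number of colors grow with $n$. We show how to avoid this growth.

\section{Related Work}

Linial \cite{Linial} showed that graphs of maximum degree $\Delta$ can be colored
with $O(\Delta^{2})$ colors in $O(\log^{*}n)$ rounds. Barenboim and Elkin
\cite{BE} obtained $O(a^{2})$ colors in $O(\log n)$ rounds and $O(a)$ colors in
$O(a\log n)$ rounds. Later worst-case results for this setting include
\cite{GL,GK}.

Vertex-averaged complexity was introduced by Feuilloley \cite{Feu}. His results
imply that coloring rings deterministically with any constant number of colors
requires $\Omega(\log^{*}n)$ rounds also on average.

The work closest to ours is that of Barenboim and Tzur \cite{BT}, whose notion of
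termination we use. Their \emph{segmentation} scheme divides the vertices into
$k$ rapidly shrinking groups and gives each group its own palette. For $k$
between $2$ and roughly $\log^{*}n$, it yields $O(ka^{2})$ colors in
vertex-averaged time $O(\log^{(k)}n)$, and $O(ka)$ colors in time
$O(a\log^{(k)}n)$. They also gave a randomized $O(a\log\log n)$-coloring with
constant vertex-averaged complexity.

Balliu, Ghaffari, Kuhn and Olivetti \cite{BGKO} studied the averaged complexity
of maximal independent sets, matchings, ruling sets and sinkless orientation.
They also observed that the algorithm of Ghaffari and Kuhn \cite{GK} computes a
$(\Delta+1)$-coloring in vertex-averaged time $O(\log^{2}\Delta+\log^{*}n)$.
Balliu, Brandt, Kuhn, Olivetti and Schmid \cite{BBKOS,BBKOS2} studied locally
checkable problems on \emph{bounded-degree trees}. On these trees they obtained a
$3$-coloring in vertex-averaged time $O(\log^{*}n)$ deterministically, and $O(1)$
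with randomization. To our knowledge, for graphs of bounded arboricity and
unbounded degree, the trade-off of \cite{BT} has remained the best known.

\section{Goal}

For constant arboricity, \cite{BT} gives either $O(1)$ colors in time
$O(\log^{(k)}n)$ for a fixed $k$, or $O(\log^{*}n)$ colors in time
$O(\log^{*}n)$. We ask whether $O(1)$ colors and time $O(\log^{*}n)$ can be
achieved together. More generally, we ask whether Linial's theorem remains true
when the maximum degree is replaced by the arboricity and the worst-case time is
replaced by the vertex-averaged time.

\section{Overview of Our Results and Comparison with Previous Work}

Both questions have a positive answer. Our main result, Theorem~\ref{thm:main},
is a deterministic $O(a^{2})$-coloring with vertex-averaged complexity
$O(\log^{*}n)$ and worst-case complexity $O(\log n)$. The hidden constants are
absolute, and $a$ may grow with $n$. For every constant $a\ge2$, the
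vertex-averaged bound is optimal among deterministic algorithms that use $O(1)$
colors \cite{Feu}.

We then reduce the number of colors to $O(a\cdot\min\{a,\log^{*}\Delta\})$. Here
$\Delta$ is any known upper bound on the degrees, so $\Delta=n$ is always
allowed. The vertex-averaged complexity is $O(\log^{2}a+\log^{*}n)$
deterministically (Theorem~\ref{thm:det2}), and $O(1)$ with randomization, in
expectation and with high probability (Theorem~\ref{thm:rand}).
Table~\ref{tab} compares these bounds with the earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|}
\hline
 & \multicolumn{2}{c|}{\textbf{This paper}} &
   \multicolumn{2}{c|}{\textbf{Previous} \cite{BT}}\\
\hline
 & Colors & Time & Colors & Time\\
\hline
Det. & $O(a^{2})$ & $O(\log^{*}n)$ & $O(ka^{2})$ & $O(\log^{(k)}n)$\\
 & & & $O(a^{2}\log^{*}n)$ & $O(\log^{*}n)$\\
\hline
Det. & $O(a\min\{a,\log^{*}\Delta\})$ & $O(\log^{2}a+\log^{*}n)$ &
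  $O(a\log^{*}n)$ & $O(a\log^{*}n)$\\
\hline
Rand. & $O(a\min\{a,\log^{*}\Delta\})$ & $O(1)$ & $O(a\log\log n)$ & $O(1)$\\
\hline
\end{tabular}
\caption{Colors and vertex-averaged time. For constant $a$, all three of our
algorithms use $O(1)$ colors.}
\label{tab}
\end{table}

Like \cite{BE,BT}, we remove low-degree vertices level by level, and like
\cite{BT} we group the levels into segments. There are two further ingredients.
First, the segments share three palettes, used cyclically. A vertex that has a
neighbor on a far higher level cannot use them safely. It is \emph{deferred} to a
fourth palette, where it waits for its higher neighbors. Deferred vertices may
form long chains, but we show that a vertex which waits for more than $2t$ steps
lies within distance $\log_{4}t+1$ of a vertex of level greater than $t$.

This alone is not enough, since one slow vertex may be adjacent to most of the
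graph. The second ingredient is that every vertex sets aside, at the start, the
edges to at most $2a$ of its neighbors of highest degree. These edges already
have an orientation of small out-degree, so they are easy to handle. In the rest
of the graph, a set containing a fraction $\mu$ of the vertices is adjacent to a
fraction $O(\sqrt{a\mu})$ of them. The fraction of vertices of level greater than
$t$ is exponentially small in $t$. After about $\log_{4}t$ square roots it is
still exponentially small in $\sqrt{t}$, which is summable over $t$.

Several related ideas appear in earlier work. Marking a bounded number of edges
at each vertex of a sparse graph is used by Solomon \cite{Sol}, and Brandt and
Narayanan \cite{BN} treat edges to high-degree neighbors separately. The edge
count in the proof of Lemma~\ref{lem:trim} is of a standard kind; see, e.g.,
\cite[Section~7]{BEPS}. Reusing a few colors across many scales also occurs in
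finitary colorings of lattices \cite{HSW}. Other borrowed tools are credited
where they are used.

\section{Preliminaries}

Logarithms are to base $2$ unless a base is shown. We write $\log^{(k)}$ for the
$k$-fold logarithm, and $\log^{*}x$ for the least $k$ with $\log^{(k)}x\le1$. We
may assume that $n$ exceeds any fixed constant, since otherwise the IDs are an
$O(1)$-coloring. Throughout the paper,
\[
A=8a.
\]
When a degree bound $\Delta$ is used, we assume $2\le\Delta\le n$. We also assume
$a\le\Delta$, which is no loss because the arboricity is at most the maximum
degree.

The subgraph induced by $W\subseteq V$ is denoted by $G(W)$. The only property of
arboricity that we use is that every $m$-vertex subgraph has at most $am$ edges.
Hence it has at most $2am/D$ vertices of degree greater than $D$.

Our procedures are often invoked on an induced subgraph. Its number of vertices
is then denoted by $m$, and degrees and neighbors refer to that subgraph. The
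vertices do not need to know $m$. A \emph{fresh} palette is one that is disjoint
from all other palettes in use.

We use two standard inequalities. If $X$ is binomial and $x\ge6\,\Ex X$, then
$\Pr[X\ge x]\le2^{-x}$ (the Chernoff bound, \cite[Theorem~4.4]{MU}). If $Z$ is a
function of at most $n$ independent random variables, and changing one of them
changes $Z$ by at most $b$, then $\Pr[Z\ge\Ex Z+x]\le\exp(-2x^{2}/(nb^{2}))$ for
$x>0$ (McDiarmid's inequality, \cite{McD}).

\section{Basic Techniques}

\subsection{Procedure Partition and Known Coloring Tools}

In round $i$ of Procedure Partition \cite{BE}, every remaining vertex with at
most $A$ remaining neighbors joins the set $H_i$ and is removed. Thus a vertex of
$H_i$ has at most $A$ neighbors outside $H_1\cup\dots\cup H_{i-1}$. Taking $D=A$
in the degree count above gives the following lemma.

\begin{lemma}[\cite{BE}]\label{lem:partition}
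In every subgraph of $G$, at most a quarter of the vertices have degree greater
than $A$. Hence $t$ rounds of Procedure Partition on an $m$-vertex subgraph leave
at most $m4^{-t}$ vertices.
\end{lemma}

\begin{lemma}[\cite{Linial,BE}]\label{lem:linial}
Given an acyclic orientation with out-degree at most $d$, a proper
$O(d^{2})$-coloring can be computed deterministically in $O(\log^{*}n)$ rounds.
In particular, this holds for graphs of maximum degree at most $d$. Every
subgraph of $G$ can be colored deterministically with $O(a^{2})$ colors in
$O(\log n)$ rounds.
\end{lemma}

We also need the polynomial construction of cover-free families.

\begin{lemma}[\cite{EFF,Linial}]\label{lem:cover}
Let $d\ge1$ be a constant integer and let $q\le A^{d}$. There are subsets
$F(1),\dots,F(q)$ of a set of size $O(a^{2})$ such that
$\bigl|F(i)\setminus\bigcup_{j\in J}F(j)\bigr|\ge A+1$ whenever $|J|\le A$ and
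$i\notin J$.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $(d+1)A<p\le2(d+1)A$. Let the sets
$F(i)\subseteq\mathbb{F}_p^{2}$ be the graphs of $q$ distinct polynomials of
degree at most $d$. Each has $p$ points, and any two share at most $d$ points. So
at least $p-dA\ge A+1$ points of $F(i)$ are uncovered.
\end{proof}

Since $A=8a$, the lemma applies whenever $q$ is bounded by a fixed polynomial in
$a$. The next lemma is a weak form of \cite[Section~7.4]{BT}, stated for
subgraphs.

\begin{lemma}[\cite{BT}]\label{lem:bt}
An $m$-vertex induced subgraph can be colored deterministically with $O(a)$
colors and round sum $O(a^{2}m\log\log n)$.
\end{lemma}

\begin{proof}
Run $s=\lceil\log\log n\rceil$ rounds of Procedure Partition. Color all graphs
$G(H_i)$ in parallel with $O(a^{2})$ auxiliary colors, by
Lemma~\ref{lem:linial}. Go through $H_s,\dots,H_1$, and within each set through
the auxiliary color classes, coloring greedily from a palette of size $A+1$. This
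takes $O(a^{2}\log\log n)$ rounds. At most $m/\log n$ vertices remain. Color them
in the same way, with $s=\lceil\log n\rceil$ and a fresh palette, in
$O(a^{2}\log n)$ rounds.
\end{proof}

\subsection{Procedure Trim}

A \emph{split} of a graph is a partition of its edges into \emph{marked} and
\emph{residual} edges. Two vertices joined by a residual edge are \emph{residual
neighbors}. For a vertex set $S$, let $N^{r}(S)$ be the set of vertices reachable
from $S$ by a path of at most $r$ residual edges. In particular,
$S\subseteq N^{r}(S)$.

\begin{definition}
Let $\kappa\ge1$. A split of an $m$-vertex graph has \emph{growth} $\kappa$ if
$|N^{1}(S)|\le\sqrt{\kappa m|S|}$ for every vertex set $S$.
\end{definition}

The \emph{trivial split} marks no edge. It has growth $(\Delta+1)^{2}$, because
$|S|\le\sqrt{m|S|}$. The following two-round procedure produces a split whose
growth does not depend on the degrees.

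\medskip\noindent\textbf{Procedure Trim.}
Write $u\succ v$ if $(\deg(u),ID(u))$ is lexicographically larger than
$(\deg(v),ID(v))$. Each vertex $v$ considers its neighbors $u\succ v$ and selects
the $2a$ largest of them with respect to $\succ$, or all of them if there are
fewer. Let $M(v)$ be the selected set. The edges $\{v,u\}$ with $u\in M(v)$ are
marked and are oriented from $v$ to $u$.
\medskip

The orientation of the marked edges is acyclic and has out-degree at most $2a$.

\begin{lemma}\label{lem:trim}
The split computed by Procedure Trim has growth $25a$.
\end{lemma}

\begin{proof}
Let $S\ne\emptyset$ and $D=2\sqrt{am/|S|}$. Let $B$ be the set of vertices of
degree greater than $D$, where degrees count both kinds of edges. Then
$|B|\le2am/D=\sqrt{am|S|}$.

Let $B'$ be the set of vertices outside $B$ that have a residual neighbor in $B$.
Consider $v\in B'$ and such a neighbor $u$. We have $u\succ v$ and
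$u\notin M(v)$. Hence $M(v)$ consists of $2a$ vertices that are larger than $u$,
and all of them belong to $B$. Counting the edges inside $B\cup B'$ gives
$2a|B'|\le a(|B|+|B'|)$, so $|B'|\le|B|$.

Now $N^{1}(S\cap B)\subseteq B\cup B'$, and $|N^{1}(S\setminus B)|\le(D+1)|S|$.
Therefore
\[
|N^{1}(S)|\le2\sqrt{am|S|}+2\sqrt{am|S|}+|S|\le5\sqrt{am|S|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:balls}
If a split has growth $\kappa$, then
$|N^{r}(S)|\le\kappa m\,(|S|/m)^{2^{-r}}$ for every set $S$ and every integer
$r\ge0$.
\end{lemma}

\begin{proof}
Let $\nu_r=|N^{r}(S)|/(\kappa m)$. Then $\nu_0\le|S|/m$. The definition of
growth, applied to $N^{r}(S)$, gives $\nu_{r+1}\le\sqrt{\nu_r}$.
\end{proof}

We handle the marked edges by means of lists. Suppose that $\phi$ is a coloring
with $O(a^{2})$ colors that is proper on the marked edges. Using the sets of
Lemma~\ref{lem:cover}, define
\begin{equation}\label{eq:lists}
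L(v)=F(\phi(v))\setminus\bigcup_{u\in M(v)}F(\phi(u)).
\end{equation}
These lists lie in a common set of size $O(a^{2})$, and each has at least $A+1$
elements. If $u\in M(v)$, then $L(u)\subseteq F(\phi(u))$, and so
$L(u)\cap L(v)=\emptyset$.

\subsection{Procedure Deferred-Coloring}

This procedure is common to our deterministic and randomized algorithms. It runs
alongside a subroutine that removes the vertices in independent sets. We first
state what that subroutine must provide. Fix an $m$-vertex induced subgraph and a
split of it with growth $\kappa$.

\begin{definition}\label{def:elim}
Let $\beta,\lambda$ be positive integers known to all vertices, and let
$\mathcal{C}$ be a set of colors. A \emph{$(\beta,\lambda)$-elimination over
$\mathcal{C}$} is a possibly randomized algorithm that proceeds in \emph{steps} of
$\beta$ rounds each. It gives every vertex $v$ an integer \emph{level} $h(v)\ge1$
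and a list $L(v)\subseteq\mathcal{C}$, such that:
\begin{enumerate}
\item[(E1)] Each list has at least $A+1$ colors. The endpoints of a marked edge
have disjoint lists.
\item[(E2)] Residual neighbors have different levels. Each vertex has at most $A$
residual neighbors of higher level. These are called its \emph{parents}.
\item[(E3)] By the end of step $h(v)$, the vertex $v$ knows $h(v)$ and $L(v)$,
and its neighbors know $h(v)$. After that step, $v$ takes no part in the
elimination.
\item[(E4)] The set $U_t=\{v:h(v)>t\}$ satisfies
$\Ex|U_t|\le8m\,2^{-t/\lambda}$ for every integer $t\ge0$.
\end{enumerate}
\end{definition}

Define $t_0=0$, $t_1=1024\lambda^{2}$, and
$t_{i+1}=\lceil2^{\sqrt{t_i}}\rceil$ for $i\ge1$. For $t\ge1024$ we have
$2^{\sqrt t}\ge4t^{2}$. Hence $t_{i+1}\ge4t_i^{2}$, and
\begin{equation}\label{eq:segments}
t_{i+2}\ge4^{t_i}\qquad\text{for all }i\ge1.
\end{equation}
\emph{Segment} $i$ consists of the vertices $v$ with $t_{i-1}<h(v)\le t_i$.

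Let $g(v)$ be the largest level among $v$ and its parents. The vertex $v$ is
\emph{regular} if $g(v)\le4^{h(v)}$, and \emph{deferred} otherwise. A deferred
vertex has at least one parent. By (E3), a vertex knows who its parents are at
the end of step $h(v)$, and it knows $g(v)$ at the end of step $g(v)$.

\medskip\noindent\textbf{Procedure Deferred-Coloring.}
Run the elimination. In parallel, a vertex $v$ of segment $i$ performs the first
two tasks below independently of each other, and then the third.
\begin{enumerate}
\item In step $2t_i+1-h(v)$, it chooses a color $x(v)\in L(v)$ that differs from
$x(u)$ for every parent $u$ in segment $i$. It sends $x(v)$ to its neighbors.
\item It sends one \emph{report} to its neighbors, as follows.
\begin{enumerate}
\item If $v$ is regular, it reports this fact in step $g(v)+1$.
\item If $v$ is deferred, it waits for the reports of all its parents. In the
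step after the last one arrives, it chooses a color $y(v)\in L(v)$ that differs
from $y(u)$ for every deferred parent $u$, and it reports $y(v)$.
\end{enumerate}
\item It terminates with the color $\langle i\bmod3,\,x(v)\rangle$ if it is
regular, and with the color $\langle3,\,y(v)\rangle$ if it is deferred.
\end{enumerate}

Let $\tau(v)$ be the step in which $v$ reports. The next three lemmas analyze the
procedure.

\begin{lemma}\label{lem:correct}
The procedure is well defined, and it computes a proper coloring with at most
$4|\mathcal{C}|$ colors.
\end{lemma}

\begin{proof}
A vertex of segment $i$ performs task 1 after step $t_i$, and after all its
parents in that segment have performed it. By induction from the highest level
down, every vertex reports and $\tau(v)>g(v)$. So a vertex knows its status when
it reports. Both tasks take place after step $h(v)$, and hence the termination of
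$v$ does not affect the elimination. Every other value that a neighbor needs from
$v$ is sent before $v$ terminates. The colors $x(v)$ and $y(v)$ exist because
$|L(v)|\ge A+1$ and $v$ has at most $A$ parents.

The endpoints of a marked edge differ in the second coordinate, by (E1). Consider
a residual edge from $v$ to its parent $u$. If exactly one endpoint is deferred,
the first coordinates differ. If both are deferred, then $y(v)\ne y(u)$. Suppose
that both are regular and that $v$ is in segment $i$. By \eqref{eq:segments},
\[
h(v)<h(u)\le4^{h(v)}\le4^{t_i}\le t_{i+2},
\]
so $u$ is in segment $i$, $i+1$ or $i+2$. In the first case $x(v)\ne x(u)$. In
the other two cases the first coordinates differ.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $t\ge1$ be an integer and let $r=\lfloor\log_4t\rfloor+1$. If $\tau(v)>2t$,
then $v\in N^{r}(U_t)$.
\end{lemma}

\begin{proof}
Let $v_0=v$. As long as $v_j$ is deferred, let $v_{j+1}$ be a parent of $v_j$
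that reports last, so that $\tau(v_j)=\tau(v_{j+1})+1$. Levels increase strictly
along this path. Hence $h(v_j)\ge j+1$, and the path ends at a regular vertex
$v_k$. We obtain
\[
2t<\tau(v)=k+1+g(v_k)\le h(v_k)+g(v_k)\le2g(v_k).
\]
So there is a smallest index $j$ with $g(v_j)>t$. If $j\ge1$, then $v_{j-1}$ is
deferred, and
\[
t\ge g(v_{j-1})>4^{h(v_{j-1})}\ge4^{j}.
\]
Thus $j\le\lfloor\log_4t\rfloor$, which also holds if $j=0$. Finally, $g(v_j)>t$
means that $v_j$ or one of its parents belongs to $U_t$.
\end{proof}

\begin{lemma}\label{lem:time}
The expected round sum of the procedure is $O(\beta\kappa\lambda^{2}m)$.
\end{lemma}

\begin{proof}
We count steps, separately for the two tasks.

A vertex of segment $i$ completes task 1 by step $2t_i$. For $i\ge1$, segment
$i+1$ is contained in $U_{t_i}$, and $t_i/\lambda\ge32\sqrt{t_i}$. By (E4), the
expected total for task 1 is at most
\[
2t_1m+\sum_{i\ge1}2t_{i+1}\,\Ex|U_{t_i}|
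\le2t_1m+32m\sum_{i\ge1}2^{-31\sqrt{t_i}}=O(\lambda^{2}m).
\]

For task 2, let $t\ge1$. The value $r$ of Lemma~\ref{lem:witness} satisfies
$2^{r}\le2\sqrt t$. Since $|U_t|/m\le1$, Lemmas~\ref{lem:witness}
and~\ref{lem:balls} show that in every execution
\[
|\{v:\tau(v)>2t\}|\le\kappa m\left(\frac{|U_t|}{m}\right)^{1/(2\sqrt t)}.
\]
The right-hand side is concave in $|U_t|$. By Jensen's inequality and (E4),
\[
\Ex|\{v:\tau(v)>2t\}|\le\kappa m\bigl(8\cdot2^{-t/\lambda}\bigr)^{1/(2\sqrt t)}
\le3\kappa m\,2^{-\sqrt t/(2\lambda)}.
\]
It follows that
\[
\Ex\sum_v\tau(v)\le2\sum_{t\ge0}\Ex|\{v:\tau(v)>2t\}|
\le2m+6\kappa m\int_0^\infty2^{-\sqrt t/(2\lambda)}\,dt=O(\kappa\lambda^{2}m).
\]
Each step takes $\beta$ rounds, and the lemma follows.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:time} together give the following theorem.

\begin{theorem}\label{thm:scheme}
Given a split of an $m$-vertex induced subgraph with growth $\kappa$, and a
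$(\beta,\lambda)$-elimination over $\mathcal{C}$, Procedure Deferred-Coloring
computes a proper $4|\mathcal{C}|$-coloring with expected round sum
$O(\beta\kappa\lambda^{2}m)$. If the elimination is deterministic, so is the
procedure.
\end{theorem}

\section{Deterministic Algorithms}

\subsection{A Deterministic Elimination}

The lists are computed in step 1. For the split of Procedure Trim, we apply
Lemma~\ref{lem:linial} to the marked edges to obtain $\phi$, and we use
\eqref{eq:lists}. For the trivial split, every list is $\{1,\dots,A+1\}$.

Let $\lambda=O(a^{2})$ be the number of colors that Lemma~\ref{lem:linial} uses
for maximum degree $A$. The steps are grouped into \emph{epochs} of $\lambda$
steps. At the start of an epoch, let $H$ be the set of remaining vertices that
have at most $A$ remaining residual neighbors. In the first step of the epoch we
compute a $\lambda$-coloring of $H$ that is proper on the residual edges. At the
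end of the $j$-th step of the epoch, the vertices of color $j$ are removed and
notify their neighbors. The level of a vertex is the number of the step in which
it is removed, counted from the start of the elimination.

\begin{lemma}\label{lem:detelim}
This algorithm is a deterministic $(O(\log^{*}n),O(a^{2}))$-elimination. It has
$|\mathcal{C}|=O(a^{2})$ for the split of Procedure Trim, and $|\mathcal{C}|=A+1$
for the trivial split.
\end{lemma}

\begin{proof}
The work of any step fits into $\beta=O(\log^{*}n)$ rounds. Properties (E1) and
(E3) hold by construction. No two vertices removed in the same step are residual
neighbors. All parents of a vertex were still present at the start of its epoch,
so there are at most $A$ of them. This proves (E2). Lemma~\ref{lem:partition},
applied to the residual edges, gives
$|U_t|\le m4^{-\lfloor t/\lambda\rfloor}\le4m\,2^{-t/\lambda}$, which proves
(E4).
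\end{proof}

\subsection{$O(a^{2})$-Vertex-Coloring in $O(\log^{*}n)$ Vertex-Averaged
Complexity}

The results so far already give $O(a^{2})$ colors in vertex-averaged time
$O(a^{5}\log^{*}n)$. To remove the factor $a^{5}$, we apply them only to the
vertices of high degree. Let $V_1$ be the set of vertices of degree at most
$2a^{6}$, and let $V_2=V\setminus V_1$. Then $|V_2|\le n/a^{5}$. The algorithm has
three parts, each with a fresh palette. The first two run in parallel.
\begin{enumerate}
\item Compute an $O(a^{12})$-coloring $\psi$ of $G(V_1)$ by
Lemma~\ref{lem:linial}, and let neighbors exchange their colors. Then run
Procedure Partition on $G(V_1)$. When $v$ joins $H_i$, it chooses a color of
$F(\psi(v))$ that belongs to no set $F(\psi(u))$, where $u$ ranges over its
neighbors in $V_1\setminus(H_1\cup\dots\cup H_{i-1})$. It then terminates. Here
$F$ is given by Lemma~\ref{lem:cover}. (This is the method of
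\cite[Section~7.2]{BT}, with $\psi$ in place of the IDs.)
\item On $G(V_2)$, run Procedure Trim, and then Procedure Deferred-Coloring with
the elimination of Lemma~\ref{lem:detelim}. Stop after $\lceil\log n\rceil$
rounds.
\item Color the vertices of $V_2$ that have not yet terminated with $O(a^{2})$
colors in $O(\log n)$ rounds, by Lemma~\ref{lem:linial}.
\end{enumerate}

\begin{lemma}\label{lem:maincorrect}
The algorithm computes a proper $O(a^{2})$-coloring of $G$.
\end{lemma}

\begin{proof}
In part 1, a vertex avoids at most $A$ sets, none of which has its own index. So
a color is available, by Lemma~\ref{lem:cover}. If $u,v\in V_1$ are adjacent and
$v$ is removed no later than $u$, then the color of $u$ is in $F(\psi(u))$ and
the color of $v$ is not.

The colors output in part 2 are the same as in an uninterrupted execution, so
they are proper by Theorem~\ref{thm:scheme}. Part 3 is proper by
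Lemma~\ref{lem:linial}. The three palettes are disjoint, and each has size
$O(a^{2})$.
\end{proof}

\begin{lemma}\label{lem:maintime}
The round sum is $O(n\log^{*}n)$, and every vertex terminates within $O(\log n)$
rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:partition}, part 1 has round sum
$O(n\log^{*}n+\sum_{t\ge0}n4^{-t})$, and it ends within $O(\log n)$ rounds. In
part 2 we have $\beta=O(\log^{*}n)$, $\kappa=25a$ and $\lambda=O(a^{2})$. By
Theorem~\ref{thm:scheme}, its round sum is
$O(a^{5}|V_2|\log^{*}n)=O(n\log^{*}n)$. A vertex that enters part 3 has already
spent $\lceil\log n\rceil$ rounds in part 2. So part 3 increases its running time
by only a constant factor.
\end{proof}

These two lemmas establish our main result.

\begin{theorem}\label{thm:main}
Given $n$ and $a$, an $n$-vertex graph of arboricity at most $a$ can be properly
colored with $O(a^{2})$ colors by a deterministic algorithm with vertex-averaged
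complexity $O(\log^{*}n)$ and worst-case complexity $O(\log n)$.
\end{theorem}

Rings are planar and have arboricity $2$. The lower bound of \cite{Feu} therefore
gives the following corollary.

\begin{corollary}
For every constant $a\ge2$ there is a constant $K$ such that the deterministic
vertex-averaged complexity of $K$-coloring graphs of arboricity at most $a$ is
$\Theta(\log^{*}n)$. The same holds for planar graphs.
\end{corollary}

\subsection{$O(a\min\{a,\log^{*}\Delta\})$-Vertex-Coloring in
$O(\log^{2}a+\log^{*}n)$ Vertex-Averaged Complexity}\label{sec:sweep}

For large $a$, we first color most of the vertices by a variant of the
segmentation scheme of \cite{BT}. We use the following result of Ghaffari and
Kuhn \cite[Sections~1.3 and~4.1]{GK}; see also \cite[Section~1.2]{BGKO}. Suppose
that a graph has maximum degree at most $d$, and that every vertex has a list
that is longer than its degree. Then a constant fraction of the vertices can be
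properly colored from their lists in $O(\log^{2}d+\log^{*}n)$ deterministic
rounds. A constant number of repetitions colors at least half of the vertices. We
call this a \emph{trial}.

\medskip\noindent\textbf{Procedure Sweep$(s)$.}
Take a fresh palette of $2A$ colors. Run $s$ rounds of Procedure Partition on the
uncolored vertices. Then, for $j=s,s-1,\dots,1$, perform $s$ trials on the
uncolored vertices of $H_j$. The list of a vertex consists of the colors of the
palette that no neighbor has taken. A vertex terminates as soon as it is colored.
\medskip

A vertex of $H_j$ has at most $A$ neighbors in $H_j\cup\dots\cup H_s$. So the
lists are long enough, and the trials run on graphs of maximum degree at most
$A$.

\medskip\noindent\textbf{Procedure Repeated-Sweep$(s^{*})$,} for an integer
$s^{*}\ge32$. Let $s_1=32$ and $s_{i+1}=\min\{2^{s_i/4},s^{*}\}$. Let $k$ be the
first index with $s_k=s^{*}$. Run Sweep$(s_1)$, \dots, Sweep$(s_k)$ in this
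order.
\medskip

The $s_i$ are increasing integers, and $k=O(\log^{*}s^{*})$. The duration of every
sweep is known in advance to all vertices.

\begin{lemma}\label{lem:sweep}
Procedure Repeated-Sweep$(s^{*})$ properly colors all but at most $2n2^{-s^{*}}$
vertices, using $O(a\log^{*}s^{*})$ colors. Its round sum, including the rounds
of the vertices left uncolored, is $O(n(\log^{2}a+\log^{*}n))$.
\end{lemma}

\begin{proof}
The coloring is proper by the choice of the lists, and it uses $2Ak$ colors. Let
$n_i$ be the number of uncolored vertices after sweep $i$. In that sweep, at most
$n4^{-s_i}$ vertices join no $H$-set, and at most a fraction $2^{-s_i}$ of each
$H$-set stays uncolored. So $n_i\le2n2^{-s_i}$.

If a trial takes $\theta$ rounds, then Sweep$(s)$ takes $O(\theta s^{2})$ rounds.
Hence the round sum is
\begin{equation}\label{eq:sweep}
O\Bigl(\theta\Bigl(n+\sum_{i=1}^{k-1}n_i\,s_{i+1}^{2}\Bigr)\Bigr).
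\end{equation}
Since $s_{i+1}^{2}\le2^{s_i/2}$, the inner sum is at most
$2n\sum_i2^{-s_i/2}=O(n)$. Finally, $\theta=O(\log^{2}a+\log^{*}n)$.
\end{proof}

\begin{theorem}\label{thm:det2}
Given $n$, $a$ and $\Delta\ge2$, an $n$-vertex graph of arboricity at most $a$
and maximum degree at most $\Delta$ can be properly colored with
$O(a\min\{a,\log^{*}\Delta\})$ colors by a deterministic algorithm with
vertex-averaged complexity $O(\log^{2}a+\log^{*}n)$.
\end{theorem}

\begin{proof}
If $a\le\log^{*}\Delta$, use Theorem~\ref{thm:main}. Otherwise, run
Repeated-Sweep with $s^{*}=32+\lceil6\log\Delta\rceil$. It uses
$O(a\log^{*}\Delta)$ colors and leaves $m\le n/\Delta^{6}$ vertices. On these
vertices, run Procedure Deferred-Coloring with the trivial split, the elimination
of Lemma~\ref{lem:detelim} and a fresh palette. By Theorem~\ref{thm:scheme}, this
uses $4(A+1)$ colors. Its round sum is $O(\Delta^{2}a^{4}m\log^{*}n)$, which is
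$O(n\log^{*}n)$ because $a\le\Delta$.
\end{proof}

\section{Randomized Algorithms}

\subsection{Overview}

The term $\log^{*}n$ above comes only from the elimination and from the trials.
We now give randomized versions of both, in which a step or a trial takes $O(1)$
rounds. Both use random color choices in the manner of Ghaffari and Lymouri
\cite{GL}, who also exploit the fact that directed paths of unsuccessful vertices
are short. Theorem~\ref{thm:scheme} then bounds the round sum in expectation. To
obtain a high-probability bound, we apply it only to vertices of small degree and
only for a few rounds.

\subsection{A Randomized Elimination}

For the split of Procedure Trim, the coloring $\phi$ is computed as follows. In
step 1, every vertex draws $z(v)$ uniformly from $\{1,\dots,8a^{2}\}$ and sends
it to its neighbors. A vertex $v$ is \emph{unlucky} if $z(v)=z(u)$ for some
$u\in M(v)$. Every other vertex announces $\phi(v)=z(v)$ in step 1. An unlucky
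vertex $v$ waits until all vertices of $M(v)$ have announced their values. In the
next step it announces a value $\phi(v)\in\{8a^{2}+1,\dots,8a^{2}+2a+1\}$ that
differs from all of them. The resulting coloring is proper on the marked edges.

A vertex $v$ is \emph{ready} once it and all vertices of $M(v)$ have announced
their values. It can then compute its list by \eqref{eq:lists}. For the trivial
split, every list is $\{1,\dots,A+1\}$ and all vertices are always ready.

The vertices are removed in parallel with this process. A remaining vertex is a
\emph{candidate} in a step if, at the start of that step, it is ready and has at
most $A$ remaining residual neighbors. Each candidate \emph{volunteers}
independently with probability $1/(2A)$. A volunteer with no volunteering residual
neighbor is removed and notifies its neighbors. Its level is the number of the
current step.

\begin{lemma}\label{lem:ready}
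For every integer $t\ge0$, a given vertex is not ready after $t$ steps with
probability at most $2^{1-t}$.
\end{lemma}

\begin{proof}
We may assume that $t\ge1$ and that the split is that of Procedure Trim. If $v$
has not announced $\phi(v)$ after $t$ steps, then, by induction on $t$, there is a
directed marked path of $t$ unlucky vertices that starts at $v$.

Reveal the values $z$ in decreasing order with respect to $\succ$. Whether a
vertex is unlucky is determined when its own value is revealed, and the
conditional probability that it is unlucky is at most $2a/(8a^{2})=1/(4a)$. So
any $t$ fixed vertices are all unlucky with probability at most $(4a)^{-t}$. At
most $(2a)^{t-1}$ directed marked paths of $t$ vertices start at $v$. Hence $v$
has not announced its value with probability at most $2^{-t}/(2a)$. A union bound
over the at most $2a+1$ vertices of $\{v\}\cup M(v)$ completes the proof.
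\end{proof}

\begin{lemma}\label{lem:randelim}
This algorithm is an $(O(1),8A)$-elimination. It has $|\mathcal{C}|=O(a^{2})$ for
the split of Procedure Trim, and $|\mathcal{C}|=A+1$ for the trivial split.
\end{lemma}

\begin{proof}
Properties (E1) and (E2) hold by construction. A vertex is removed only after it
has announced $\phi(v)$ and computed its list, which gives (E3).

For (E4), let $\gamma=1/(8A)$ and $u_t=\Ex|U_t|$. Given the first $t$ steps, each
candidate of step $t+1$ is removed with probability at least
$\frac{1}{2A}\bigl(1-\frac{A}{2A}\bigr)=2\gamma$. By
Lemmas~\ref{lem:partition} and~\ref{lem:ready}, the expected number of these
candidates is at least $\frac34u_t-2^{1-t}m$. Therefore
\[
u_{t+1}\le\bigl(1-\tfrac32\gamma\bigr)u_t+4\gamma\,2^{-t}m.
\]
We claim that $u_t\le8m(1-\gamma)^{t}$. This holds for $t=0$. If it holds for
$t$, then, since $2^{-t}\le(1-\gamma)^{t}$,
\[
u_{t+1}\le m(1-\gamma)^{t}(8-12\gamma+4\gamma)=8m(1-\gamma)^{t+1}.
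\]
As $1-\gamma\le2^{-\gamma}$, property (E4) holds with $\lambda=8A$.
\end{proof}

\subsection{A Randomized $O(a\min\{a,\log^{*}\Delta\})$-Vertex-Coloring in $O(1)$
Vertex-Averaged Complexity}

In this section Procedure Sweep uses the following \emph{randomized trial}. Every
uncolored vertex of $H_j$ draws a uniform color from the whole palette of size
$2A$. It keeps this color unless a neighbor already has it, or a neighbor with a
higher ID draws it in the same trial. The partial coloring stays proper.

\begin{lemma}\label{lem:randsweep}
Let $32\le s^{*}=O(\log n)$. With randomized trials, Procedure
Repeated-Sweep$(s^{*})$ has round sum $O(n)$, in expectation and with high
probability. The number $m$ of vertices left uncolored satisfies
$\Ex m\le2n2^{-s^{*}}$, and with high probability $m=O(n2^{-s^{*}}+\log n)$.
\end{lemma}

\begin{proof}
Reveal the draws trial by trial, and within a trial in decreasing order of IDs.
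Just before a vertex draws, the colors that would make it fail are determined,
and there are at most $A$ of them. Extend them to a set of exactly $A$ colors. The
draw can now be generated by tossing a fair coin, and choosing uniformly inside
this set on tails and outside it on heads.

For sweep $i$, give each of the $n$ vertices $s_i$ independent coins in advance.
A vertex that joins an $H$-set stays uncolored only if all its coins show tails.
Hence $n_i\le n4^{-s_i}+X_i$, where $X_i$ is binomial with parameters $n$ and
$2^{-s_i}$. So $\Ex n_i\le2n2^{-s_i}$. By the Chernoff bound and a union bound,
with high probability $n_i\le7n2^{-s_i}+O(\log n)$ for all $i$.

Substitute these bounds into \eqref{eq:sweep}, with $\theta=O(1)$. The terms
proportional to $n$ contribute $O(n)$, as before. The additive terms contribute
$O(k(s^{*})^{2}\log n)=O(\log^{4}n)$.
\end{proof}

We now describe the algorithm. There are two cases, and the vertices can tell
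from $n$, $a$ and $\Delta$ which one applies.

\medskip\noindent\textbf{Case I: $a>\log^{*}\Delta$ and $\Delta>\log\log n$.}
Run Repeated-Sweep with $s^{*}=32+\lceil(c+3)\log n\rceil$, where $n^{-c}$ is the
allowed failure probability. Color any remaining vertices by Lemma~\ref{lem:bt},
with a fresh palette.

\medskip\noindent\textbf{Case II: all other values.}
If $a\le\log^{*}\Delta$, we use the split of Procedure Trim and set $\kappa=25a$.
Otherwise $\Delta\le\log\log n$, and we use the trivial split and set
$\kappa=(\Delta+1)^{2}$. Let $\ell=a^{2}\lceil\log\log n\rceil$. For both choices,
$a$, $\kappa$ and $\ell$ are at most $(\log\log n)^{O(1)}$. There are three
consecutive phases, each with fresh palettes.
\begin{enumerate}
\item Run Repeated-Sweep with $s^{*}=32+\lceil\log(\kappa a^{2})\rceil$. Let $W$
be the set of vertices left uncolored.
\item Let $W'$ be the set of vertices of degree at most $a\ell$ in $G(W)$. On
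$G(W')$, compute the split and run Procedure Deferred-Coloring with the
elimination of Lemma~\ref{lem:randelim}. Stop after $\ell$ rounds.
\item Color the vertices that have not yet terminated by Lemma~\ref{lem:bt}.
\end{enumerate}

\begin{lemma}\label{lem:randcorrect}
The algorithm always computes a proper coloring with
$O(a\min\{a,\log^{*}\Delta\})$ colors.
\end{lemma}

\begin{proof}
Each phase colors its vertices properly from its own palettes, and the last phase
leaves no vertex uncolored.

Case I uses $O(a\log^{*}n)$ colors. Here $\log^{*}n\le\log^{*}\Delta+2$, and the
minimum equals $\log^{*}\Delta$.

In Case II with $a\le\log^{*}\Delta$, we have $s^{*}=O(a)$, and each phase uses
$O(a^{2})$ colors. In Case II with $a>\log^{*}\Delta$, we have
$s^{*}=O(\log\Delta)$. So phase 1 uses $O(a\log^{*}\Delta)$ colors, and the other
two phases use $O(a)$ colors.
\end{proof}

\begin{lemma}\label{lem:randtime}
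The round sum is $O(n)$, in expectation and with high probability.
\end{lemma}

\begin{proof}
In both cases, Lemma~\ref{lem:randsweep} covers the cost of Repeated-Sweep. Let
$m$ be the number of vertices that it leaves uncolored.

In Case I we have $\Ex m\le n^{-c-2}$, so with high probability $m=0$. The
expected cost of coloring the remaining vertices is
$O(a^{2}\,\Ex m\cdot\log\log n)=O(1)$.

In Case II, Lemma~\ref{lem:randsweep} and the bounds on $a$ and $\kappa$ give
\begin{equation}\label{eq:leftover}
\kappa a^{2}m=O(n)\qquad\text{in expectation and with high probability.}
\end{equation}
Condition on the outcome of phase 1, which fixes $W$ and $W'$. Determining $W'$
costs $O(m)$ rounds in total, and $|W\setminus W'|\le2m/\ell$. For $v\in W'$, let
$T'_v$ be the running time of $v$ in an uninterrupted execution on $G(W')$, and
let
\[
Z=\sum_{v\in W'}\min\{T'_v,\ell\}.
\]
By Theorem~\ref{thm:scheme} and Lemma~\ref{lem:randelim},
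$\Ex Z=O(\kappa a^{2}m)$.

The round sum of phase 2, including the waiting of the vertices of
$W\setminus W'$, is $O(Z+m)$. At most $(Z+2m)/\ell$ vertices enter phase 3. By
Lemma~\ref{lem:bt} and the choice of $\ell$, that phase also has round sum
$O(Z+m)$. Together with \eqref{eq:leftover}, this proves the bound in
expectation.

The value $\min\{T'_v,\ell\}$ depends only on the random bits of the vertices
within distance $\ell$ of $v$ in $G(W')$. This graph has maximum degree at most
$a\ell$. So changing the random bits of one vertex changes $Z$ by at most
$\ell(a\ell+1)^{\ell}=n^{o(1)}$. By McDiarmid's inequality,
\[
\Pr[Z\ge\Ex Z+n]\le\exp\bigl(-n^{1-o(1)}\bigr).
\]
Together with \eqref{eq:leftover}, this proves the high-probability bound.
\end{proof}

Combining Lemmas~\ref{lem:randcorrect} and~\ref{lem:randtime}, we obtain the
following theorem.

\begin{theorem}\label{thm:rand}
Given $n$, $a$ and $\Delta\ge2$, an $n$-vertex graph of arboricity at most $a$
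and maximum degree at most $\Delta$ can be colored with
$O(a\min\{a,\log^{*}\Delta\})$ colors by a randomized algorithm whose output is
always proper. Its vertex-averaged complexity is $O(1)$, in expectation and with
high probability.
\end{theorem}

Taking $\Delta=n$ removes the assumption on the degrees.

\begin{corollary}
Given $n$ and $a$, graphs of arboricity at most $a$ can be colored with
$O(a\min\{a,\log^{*}n\})$ colors in $O(1)$ vertex-averaged time, with high
probability. For constant $a$, and in particular for planar graphs, the number of
colors is $O(1)$.
\end{corollary}

\section{Discussion}

Fix a constant $a\ge2$ and a sufficiently large constant number of colors. The
complexity of this coloring problem is now determined up to constant factors in
three senses. It is $\Theta(\log n)$ in the worst case \cite{Linial,BE},
$\Theta(\log^{*}n)$ on average for deterministic algorithms, and $O(1)$ on
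average for randomized algorithms. The algorithm of Theorem~\ref{thm:main}
attains the first two bounds at once. The same three bounds were known for
bounded-degree trees \cite{BBKOS}. There they hold with exactly three colors,
whereas we have not tried to optimize the constant.

When $a$ is not constant, we do not reach $O(a)$ colors in general. In
particular, for fixed $k$ and large $a$, the $O(ka)$-coloring of \cite{BT} may
use fewer colors than our algorithms, although it is slower. The bound $O(a^{2})$
comes from the lists \eqref{eq:lists}. A list needs $\Theta(a)$ colors for the
residual edges, and it must be disjoint from up to $2a$ other lists of that size.
This is a limitation of our method, and we do not know a corresponding lower
bound.

\section{Conclusion and Future Research Directions}

We have shown that optimal vertex-averaged time on graphs of bounded arboricity
does not require a number of colors that grows with $n$ or with the degrees. The
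main remaining question is whether $O(a)$ colors, with an absolute constant, can
be obtained in $O(1)$ randomized vertex-averaged time, or even in time $f(a)$ for
some function $f$.

A second question is how few colors suffice for vertex-averaged time
$O(\log^{*}n)$ in specific families, such as planar graphs and trees of unbounded
degree. Finally, Lemmas~\ref{lem:trim} and~\ref{lem:balls} do not refer to
coloring. They may be useful for other problems in which a few slow vertices of
high degree can delay the rest of the network.

\end{document}
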